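\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, url}

\def\bF{\mathbb F}
\def\bZ{\mathbb Z}
\def\bE{\mathbb E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\al{\alpha}
\def\sse{\subseteq}
\DeclareMathOperator\Tr{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{Sparse $B_h$-codes meet the counting bound modulo two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $B_h$-code for the modulo-$2$ adder MAC is a set of binary vectors whose subsets of size at most $h$ have distinct sums modulo $2$. Counting limits its sum rate to $1$, and random coding stops at about $\frac12$. BCH codes close this gap of factor two, but their codewords are dense.

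We show that, as $h\to\infty$, the gap can be closed with codewords that are almost as sparse as information theory allows. Our results are the following.
\begin{enumerate}
\item For all $h\ge 4$ and $r\ge1$ there is a $B_h$-code modulo $2$ of size $2^r-1$ and length at most $(1+1/\log h)hr$, all of whose codewords have weight at most $h^{o(1)}r$.
\item Under the constraint that codewords have relative weight at most $h^{-\beta}$, the optimal sum rate tends to $1$ if $\beta<1$, and to $0$ if $\beta>1$.
\item A polynomial of degree less than $h$ over $\bF_{2^r}$ can be stored in $(1+1/\log h)hr$ bits so that each of its values is determined by $h^{o(1)}r$ of these bits.
\end{enumerate}
The factors $h^{o(1)}$ do not depend on $r$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Suppose that $h$ users share a codebook $\cC\sse\{0,1\}^n$, and the receiver observes the sum of the codewords sent. Zero-error communication is possible when the sum determines these codewords up to order. Such a codebook is called a $B_h$-code, and its sum rate is $h\log|\cC|/n$. All logarithms have base $2$.

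The main difficulty in the study of $B_h$-codes is a factor of two. Upper bounds count the roughly $|\cC|^h$ sums. The random coding arguments of D'yachkov and Rykov \cite{DR81} and Poltyrev \cite{Pol87} must exclude roughly $|\cC|^{2h}$ coincidences between sums, and so they give about half of the upper bound. Gu \cite{Gu18} asked whether a better distribution of the random codewords would help. He showed that the method gives sum rate $\frac{h}{2h-1}$ times the collision entropy per coordinate of the $h$-fold sum. A proposition of Polyanskiy, proved in the same paper, says that for addition over $\bZ$ the uniform distribution is already the best one.

For addition modulo $2$ the factor of two can be removed by algebra. The columns of the parity-check matrix of a BCH code have sum rate tending to $1$, which is the counting bound. However, this construction lacks the flexibility of random coding, where the input distribution is ours to choose. A typical BCH column has ones in about half of its coordinates.

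In this work we ask whether the algebraic gain survives when the users must be silent most of the time. For $0<\rho\le 1$ define
$$S_h(\rho)=\limsup_{n\to\infty}\ \max_{\cC}\ \frac{h\log|\cC|}{n},$$
where $\cC\sse\bF_2^n$ ranges over $B_h$-codes modulo $2$ (Definition \ref{DefnBh}) whose codewords have weight at most $\rho n$. By counting, $S_h(\rho)\le 1$.

We know of two earlier ways to bound $S_h(\rho)$ from below. The first is random coding. It gives at most $\frac{h}{2h-1}$ whatever the distribution, because $n$ bits have collision entropy at most $n$. The second is to pull back the BCH columns under a linear map that is onto when restricted to the Hamming ball of radius $\rho n$. For $\rho\le\frac12$ this gives at most the binary entropy $H_b(\rho)$, which is below $\frac12$ when $\rho\le0.11$. So, as far as we know, the full factor of two was open already for $\rho=0.1$.

We close the gap for every fixed $\rho$, and even for $\rho=h^{-1+o(1)}$. Throughout the paper
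$$\kappa(h)=2^{C\sqrt{\log h\,\log\log h}}=h^{o(1)},$$
where $C$ is a sufficiently large absolute constant.

\begin{thm}\label{ThmMain}
Let $h\ge4$ and $r\ge1$. There is a $B_h$-code modulo $2$ of size $2^r-1$ and length at most $(1+1/\log h)\,hr$, in which every codeword has weight at most $\kappa(h)\,r$.
\end{thm}

Every $B_h$-code modulo $2$ of size $N\ge h$ has length at least $\log\binom Nh\ge h\log(N/h)$. So the length in Theorem \ref{ThmMain} is asymptotically optimal, even among dense codes, whenever $h\to\infty$ and $h=N^{o(1)}$. The next result shows that the weight is optimal up to the factor $\kappa(h)$.

\begin{coro}\label{CoroRate}
If $h\ge 4$ and $\kappa(h)/h\le\rho\le1$, then $S_h(\rho)\ge1-1/\log h$. For every fixed $\lambda>0$ we have $\limsup_{h\to\infty}S_h(\lambda/h)<1$. Moreover,
$$\lim_{h\to\infty}S_h(h^{-\beta})=\begin{cases}1,&0\le\beta<1,\\0,&\beta>1.\end{cases}$$
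\end{coro}

In the language of error correction, we get codes with low-density parity checks whose redundancy is below the Gilbert--Varshamov bound by a constant factor.

\begin{coro}\label{CoroGV}
Fix $0<\theta<\frac12$ and let $h=\lfloor N^\theta\rfloor$. As $N\to\infty$, there are binary linear codes of length $N$ and minimum distance at least $2h+1$ with a parity-check matrix that has at most $(1+o(1))h\log N$ rows, column weights at most $N^{o(1)}$, and row weights at most $N^{1-\theta+o(1)}$.
\end{coro}

For comparison, the Gilbert--Varshamov redundancy is $(2(1-\theta)+o(1))h\log N$.

All of this follows from a statement about the moment curve $(1,u,\ldots,u^{h-1})$ over $\bF_{2^r}$. Theorem \ref{ThmMoment} says that it is the linear image of a set of very sparse binary vectors, in a space whose dimension is only slightly larger than $hr$. The transpose of that statement is a succinct data structure for polynomial evaluation (Theorem \ref{ThmEval}).

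Our codes are also $B_h$-codes over $\bZ$. Their sum rate is at most $1$, however, so they do not improve Poltyrev's bound for addition over $\bZ$, and we make no claim about that problem.

\subsection{Related work}
The codes of Bose, Ray-Chaudhuri \cite{BR60} and Hocquenghem \cite{Hoc59} are the standard source of $B_h$-codes modulo $2$. Lindstr\"om's $B_2$-code \cite{Lin69} is of this kind. Such codes are used for random access by Ordentlich and Polyanskiy \cite{OP17}, and as sketches of sets by Dodis et al.\ \cite{DORS08}. For constant-weight $B_2$-codes over $\bZ$, see Della Fiore \cite{DF26} and the references there.

Low-density parity-check codes go back to Gallager \cite{Gal63}, whose ensembles approach the Gilbert--Varshamov bound. Lefmann, Pudl\'ak and Savick\'y \cite{LPS97} and Naor and Verstra\"ete \cite{NV08} studied matrices in which any $2h$ columns are independent and each column has a bounded number of ones. In that setting $\rho$ tends to $0$ while $h$ is fixed, so it lies on the other side of the threshold in Corollary \ref{CoroRate}.

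The work closest to our proof is on polynomial evaluation with preprocessing. Its succinct version was studied by G\'al and Miltersen \cite{GM07}. Kedlaya and Umans \cite{KU11} passed from one variable to several by Kronecker substitution, and obtained fast queries with space overhead $h^{\epsilon}$. Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM22} combined this substitution with curves over a subfield and with stored derivatives. For fields of small characteristic and quasipolynomial size, they obtained an algebraic data structure with space overhead $h^{o(1)}$ and sublinear query time. We use all three of these ideas. The use of derivatives to obtain rate close to $1$ is due to Kopparty, Saraf and Yekhanin \cite{KSY14}. Sparse factorizations of this kind are related to matrix rigidity; see Dvir, Golovnev and Weinstein \cite{DGW19}.

The space bounds of \cite{KU11,BGKM22} are not enough for $B_h$-codes. A space overhead of $2$ already cancels the whole gain over random coding. Moreover, the rate is defined with $h$ fixed and the field size tending to infinity. We therefore need overhead $1+o(1)$ over fields of arbitrary size. For this we use an unbalanced form of the multiplication method of Chudnovsky and Chudnovsky \cite{CC88}, in which one factor is arbitrary and all other factors come from a small subspace.

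\section{Preliminaries}
\subsection{Definitions}
We write $[n]=\{1,\ldots,n\}$. For a field $K$ and a set $S$ of coordinates, $K^S$ denotes the space of vectors supported on $S$. Products of vectors are taken coordinatewise. For $j\in\bZ_{\ge0}^\al$ we write $|j|=j_1+\cdots+j_\al$ and $x^j=x_1^{j_1}\cdots x_\al^{j_\al}$, with $0^0=1$.

\begin{defn}\label{DefnBh}
A set $\cC\sse\bF_2^n$ is a \emph{$B_h$-code modulo $2$} if distinct subsets of $\cC$ of size at most $h$ have distinct sums. Equivalently, no nonempty subset of size at most $2h$ has sum zero.
\end{defn}

\begin{rmk}
Such a set is also a $B_h$-code over $\bZ$ in the sense of \cite{Gu18}. Two different multisets of size $h$ with the same integer sum give a nontrivial integer relation among at most $2h$ codewords. Dividing by the greatest common divisor of the coefficients and reducing modulo $2$ gives a nonempty subset with sum zero.
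\end{rmk}

\subsection{The BCH construction}
\begin{lemma}[\cite{BR60,Hoc59}]\label{LemmaBCH}
Let $F=\bF_{2^r}$, and let $A\sse F\setminus\{0\}$ satisfy $1\le|A|\le2h$. Then
$$\sum_{u\in A}(u,u^3,\ldots,u^{2h-1})\ne0.$$
\end{lemma}
\begin{proof}
Suppose that the sum is zero. Squaring is additive, so $\sum_{u\in A}u^j=0$ for all $1\le j\le2h$. This is impossible, because the matrix $(u^j)_{1\le j\le|A|,\,u\in A}$ is invertible.
\end{proof}

\subsection{An entropy bound}
The following upper bound is the usual entropy argument.
\begin{prop}\label{PropUpper}
For $0<\rho\le\frac12$ we have
$$S_h(\rho)\le H_b\left(\frac{1-(1-2\rho)^h}{2}\right).$$
\end{prop}
\begin{proof}
Let $\cC\sse\bF_2^n$ be a $B_h$-code modulo $2$ of size $N$ with weights at most $\rho n$. Let $X_1,\ldots,X_h$ be independent and uniform on $\cC$, and let $Y$ be their sum. Then $Y$ determines the set of codewords that occur an odd number of times. If this set has size $h-2I$, at most $h!\,N^I$ tuples are consistent with $Y$. Also $I$ is at most the number of pairs $a<b$ with $X_a=X_b$, so $\bE I\le h^2/N$. Hence
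$$H(Y)=h\log N-H(X_1,\ldots,X_h\mid Y)\ge h\log N-\log h!-h^2.$$

Let $\rho_i$ be the probability that coordinate $i$ of $X_1$ is $1$. Coordinate $i$ of $Y$ is $1$ with probability $(1-(1-2\rho_i)^h)/2$. So its entropy is at most $\varphi(\rho_i)$, where
$$\varphi(x)=H_b\left(\frac{1-\max(1-2x,0)^h}{2}\right).$$
The function $\varphi$ is concave and nondecreasing, and the average of the $\rho_i$ is at most $\rho$. Therefore $H(Y)\le n\varphi(\rho)$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Multiplicities and function fields}
For a polynomial $f$ in several variables and a point $b$, the Hasse derivatives $f^{(i)}(b)$ are defined by $f(b+Z)=\sum_if^{(i)}(b)Z^i$. We say that $f$ has multiplicity at least $s$ at $b$ if $f^{(i)}(b)=0$ whenever $|i|<s$.

\begin{lemma}[Dvir--Kopparty--Saraf--Sudan \cite{DKSS13}]\label{LemmaSZ}
Let $f$ be a nonzero polynomial in $t$ variables over a field, and let $B$ be a finite subset of the field. The sum of the multiplicities of $f$ at the points of $B^t$ is at most $|B|^{t-1}\deg f$.
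\end{lemma}

We need two standard facts about a function field of genus $g$ over a finite field; see \cite{Sti09}. First, the Riemann--Roch space of a divisor $G$ satisfies $\dim\cL(G)\ge\deg G+1-g$, with equality if $\deg G\ge2g-1$. Second, a place of degree $m$ exists if $g=0$ or $m\ge4g+3$ \cite[Corollary 5.2.10]{Sti09}.

We also need function fields with many rational places. We take intermediate fields in the Garcia--Stichtenoth tower, a refinement also used by Ballet \cite{Bal03}.

\begin{lemma}\label{LemmaTower}
Let $z\ge 4$ be a power of $2$ and let $m\ge1$. There is a function field over $\bF_{z^2}$ with at least $2m+1$ rational places and genus at most $8m/z$.
\end{lemma}
\begin{proof}
Garcia and Stichtenoth \cite{GS96} constructed a tower $\cF_1\sse\cF_2\sse\cdots$ with constant field $\bF_{z^2}$ and the following properties. The field $\cF_1$ is rational, each $\cF_{i+1}/\cF_i$ is Galois of degree $z$, the genus of $\cF_i$ is at most $z^i$, and $z^2-z$ rational places of $\cF_1$ split completely in every $\cF_i$.

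The Galois groups are $2$-groups. So for every $j\ge0$ there is a field $\cF$ between some $\cF_i$ and $\cF_{i+1}$ with $[\cF:\cF_1]=2^j$. It has at least $(z^2-z)2^j$ rational places. By the Hurwitz formula, its genus $g$ satisfies
$$g-1\le\frac{z^{i+1}-1}{[\cF_{i+1}:\cF]}<z2^j,$$
so $g\le z2^j$. Take the least $j$ with $(z^2-z)2^j\ge2m+1$. If $j=0$ then $g=0$. Otherwise $(z^2-z)2^{j-1}\le2m$, and $g\le4m/(z-1)\le8m/z$.
\end{proof}

\section{A sparse model of the moment curve}
In this section we prove the following theorem.

\begin{thm}\label{ThmMoment}
Let $h\ge4$, $r\ge 1$ and $F=\bF_{2^r}$. There are an integer $n\le(1+1/\log h)hr$ and an $\bF_2$-linear map $\Psi:\bF_2^n\to F^h$ with the following property. For every $u\in F$ there is a set $S_u\sse[n]$ with $|S_u|\le\kappa(h)r$ such that
$$(w,wu,\ldots,wu^{h-1})\in\Psi(\bF_2^{S_u})\qquad\text{for all }w\in F.$$
\end{thm}

The proof has three parts. First we treat the vector of all low-degree monomials at a point of $K^\al$, where $K$ is a field whose size depends only on $h$. Next we pass from $K$ to an arbitrary finite extension, at a cost that does not depend on the degree of the extension. Finally we arrange the powers of $u$ into such monomial vectors. Each part increases the dimension by a factor of only $1+o(1)$.

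\subsection{Points over a small field}
Let $Q$ be a power of $2$, and let $\al\ge3$ and $s\ge1$ be integers. Put
$$K=\bF_{Q^4},\qquad D=sQ,\qquad\Omega=\bF_Q^\al\times\{i\in\bZ_{\ge0}^\al:|i|<s\}.$$
Then
\begin{equation}\label{EqOmega}
\al!\,|\Omega|=Q^\al\, s(s+1)\cdots(s+\al-1)\le D^\al e^{\al^2/s}.
\end{equation}

\begin{lemma}\label{LemmaLocal}
For every $a\in K^\al$ there is a vector $y_a\in K^\Omega$ with at most $Q^{3-\al}|\Omega|$ nonzero entries such that
$$f(a)=\sum_{(b,i)\in\Omega}y_a(b,i)\,f^{(i)}(b)$$
for all $f\in K[X_1,\ldots,X_\al]$ of degree less than $D$.
\end{lemma}
\begin{proof}
Let $1,\xi_1,\xi_2,\xi_3$ be a basis of $K$ over $\bF_Q$. Write $a=a_0+\xi_1a_1+\xi_2a_2+\xi_3a_3$ with $a_0,\ldots,a_3\in\bF_Q^\al$. Put
$$A(t_1,t_2,t_3)=a_0+t_1a_1+t_2a_2+t_3a_3.$$
Let $\Omega_a$ be the set of $(b,i)\in\Omega$ with $b\in A(\bF_Q^3)$. Then $|\Omega_a|\le Q^{3-\al}|\Omega|$.

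Suppose that $\deg f<D$ and $f^{(i)}(b)=0$ for all $(b,i)\in\Omega_a$. Then $f\circ A$ has degree less than $sQ$, and it has multiplicity at least $s$ at every point of $\bF_Q^3$. By Lemma \ref{LemmaSZ} it is the zero polynomial. In particular $f(a)=f(A(\xi_1,\xi_2,\xi_3))=0$. So the linear functional $f\mapsto f(a)$ is a linear combination of the functionals $f\mapsto f^{(i)}(b)$ with $(b,i)\in\Omega_a$.
\end{proof}

\subsection{Products with one long factor}
Let $E$ be an extension of $K$ of degree $m$. Evaluation and interpolation turn a product of $D$ elements of $E$ into about $Dm$ products in $K$. We can afford only $(1+o(1))m$. The next lemma achieves this when all factors but one lie in a certain subspace $V$, whose dimension is a fixed fraction of $m$.

From now on we assume that
\begin{equation}\label{EqQs}
Q\ge32s.
\end{equation}

\begin{lemma}\label{LemmaProduct}
There are an integer $\ell\le(1+32s/Q)m$, a $K$-subspace $V\sse E$ of dimension at least $8m/Q^2$, and $K$-linear maps
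$$\sigma:E\to K^\ell,\qquad\tau:V\to K^\ell,\qquad\psi:K^\ell\to E$$
such that
$$\psi\big(\sigma(w)\tau(v_1)\cdots\tau(v_t)\big)=wv_1\cdots v_t$$
for all $0\le t\le D$, $w\in E$ and $v_1,\ldots,v_t\in V$.
\end{lemma}
\begin{proof}
Put $z=Q^2$, so that $K=\bF_{z^2}$ and $z\ge64$. Take the function field given by Lemma \ref{LemmaTower}, and let $g\le8m/z$ be its genus. If $g\ge1$ then $m\ge8g\ge4g+3$. So in all cases there is a place $P$ of degree $m$. Identify its residue field with $E$. Put
$$d=\lfloor16m/z\rfloor,\qquad\ell=m+2g+Dd.$$
Then
$$\ell\le\left(1+\frac{16(D+1)}{z}\right)m\le\left(1+\frac{32s}{Q}\right)m\le2m.$$
Hence we can choose distinct rational places $P_0,P_1,\ldots,P_\ell$ with $P_0\ne P$. For a function $f$ with no pole outside $P_0$, write $\mathrm{ev}(f)=(f(P_1),\ldots,f(P_\ell))$.

Evaluation at $P$ maps $\cL((m+2g-1)P_0)$ onto $E$. Indeed, this space has dimension $m+g$, and the kernel $\cL((m+2g-1)P_0-P)$ has dimension $g$. Choose a $K$-linear right inverse $w\mapsto\tilde w$, and set $\sigma(w)=\mathrm{ev}(\tilde w)$.

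Since $d<m$, evaluation at $P$ is injective on $\cL(dP_0)$. Let $V$ be its image. Then $\dim V\ge d+1-g\ge8m/z$. For $v\in V$ let $\hat v\in\cL(dP_0)$ be its preimage, and set $\tau(v)=\mathrm{ev}(\hat v)$.

The map $\mathrm{ev}$ is injective on $\cL((\ell-1)P_0)$. So there is a $K$-linear map $\psi$ with $\psi(\mathrm{ev}(f))=f(P)$ for all $f$ in this space. For $t\le D$, the function $\tilde w\hat v_1\cdots\hat v_t$ lies in $\cL((m+2g-1+Dd)P_0)=\cL((\ell-1)P_0)$. Its image under $\mathrm{ev}$ is $\sigma(w)\tau(v_1)\cdots\tau(v_t)$, and its value at $P$ is $wv_1\cdots v_t$.
\end{proof}

To use Lemma \ref{LemmaProduct}, we expand elements of $E$ with digits in $V$.

\begin{lemma}\label{LemmaDigits}
Let $V$ be as in Lemma \ref{LemmaProduct} and let $k=\lfloor m/\dim V\rfloor$, so that $1\le k\le Q^2/8$. There are $\eta,\eta'\in E$ such that every element of $E$ has the form
$$\sum_{0\le i<k}(v_i+v_i'\eta')\,\eta^i,\qquad v_i,v_i'\in V.$$
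\end{lemma}
\begin{proof}
Up to scalars in $K$, there are $(|V|^k-1)/(|K|-1)$ nonzero polynomials of degree less than $k$ with coefficients in $V$. Each has at most $k-1\le|K|-1$ roots. Since $|V|^k\le|E|$, some $\eta\in E$ is a root of none of them. Then
$$W=V+\eta V+\cdots+\eta^{k-1}V$$
has dimension $k\dim V$. This exceeds $m/2$, because $m<(k+1)\dim V$.

Let $W^\perp$ be the orthogonal complement of $W$ under the form $(x,y)\mapsto\Tr_{E/K}(xy)$. Then $|W^\perp|^2<|E|$. So some nonzero $\eta'\in E$ is not a quotient of two nonzero elements of $W^\perp$. If $y$ is orthogonal to $W+\eta'W$, then both $y$ and $\eta'y$ lie in $W^\perp$, and hence $y=0$. Therefore $W+\eta'W=E$.
\end{proof}

\subsection{Points over a large field}
Let $\Delta=\{j\in\bZ_{\ge0}^\al:|j|<D\}$, and let $\ell$ be as in Lemma \ref{LemmaProduct}. The point of the next proposition is that the density of $S_x$ does not depend on $m$.

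\begin{prop}\label{PropMonomials}
There is a $K$-linear map $\Phi:K^{[\ell]\times\Omega}\to E^\Delta$ with the following property. For every $x\in E^\al$ there is a set $S_x\sse[\ell]\times\Omega$ with
$$|S_x|\le s^2Q^{7-\al}\,\ell\,|\Omega|$$
such that $(wx^j)_{j\in\Delta}\in\Phi(K^{S_x})$ for all $w\in E$.
\end{prop}
\begin{proof}
For $j\in\Delta$ let $f_j$ be the monomial $X^j$. Define
$$\Phi(y)_j=\psi\Bigg(\bigg(\sum_{(b,i)\in\Omega}y(p,b,i)\,f_j^{(i)}(b)\bigg)_{p\in[\ell]}\Bigg).$$

Fix $x\in E^\al$. By Lemma \ref{LemmaDigits} there is a tuple $\gamma=(\gamma_1,\ldots,\gamma_\al)$ of polynomials in two variables $Y,Y'$ with $\gamma(\eta,\eta')=x$. Each $\gamma_\nu$ has coefficients in $V$, degree less than $k$ in $Y$, and degree at most $1$ in $Y'$. For $j\in\Delta$, the polynomial $\gamma^j$ has degree less than $Dk$ in $Y$ and less than $D$ in $Y'$.

We have $Dk\le sQ^3\le|K|$. So we can choose a product set $T\sse K^2$ with sides of sizes $Dk$ and $D$. Lagrange interpolation on $T$ gives coefficients $\lambda_t\in E$, independent of $j$, such that
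\begin{equation}\label{EqLagrange}
x^j=\sum_{t\in T}\lambda_t\,\gamma(t)^j\qquad\text{for all }j\in\Delta.
\end{equation}
Since $V$ is a $K$-subspace, $\gamma(t)\in V^\al$ for all $t\in T$. For $t\in T$ and $p\in[\ell]$ put
$$a(t,p)=\big(\tau(\gamma_1(t))_p,\ldots,\tau(\gamma_\al(t))_p\big)\in K^\al.$$
Let $S_x$ be the set of $(p,b,i)$ such that $y_{a(t,p)}(b,i)\ne0$ for some $t\in T$, where $y_a$ is the vector from Lemma \ref{LemmaLocal}. Since $|T|=D^2k\le s^2Q^4$, the size of $S_x$ is as claimed.

Given $w\in E$, define $y\in K^{S_x}$ by
$$y(p,b,i)=\sum_{t\in T}\sigma(w\lambda_t)_p\;y_{a(t,p)}(b,i).$$
By Lemma \ref{LemmaLocal},
$$\sum_{(b,i)\in\Omega}y(p,b,i)\,f_j^{(i)}(b)=\sum_{t\in T}\sigma(w\lambda_t)_p\;a(t,p)^j.$$
So by Lemma \ref{LemmaProduct} and \eqref{EqLagrange},
\begin{align*}
\Phi(y)_j&=\sum_{t\in T}\psi\Big(\sigma(w\lambda_t)\,\tau(\gamma_1(t))^{j_1}\cdots\tau(\gamma_\al(t))^{j_\al}\Big)\\
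&=\sum_{t\in T}w\lambda_t\,\gamma(t)^j=wx^j.\qedhere
\end{align*}
\end{proof}

\subsection{From monomials to powers}
Kronecker substitution identifies the exponents $0\le c<D^\al$ with a box of side $D$, whereas $\Delta$ is a simplex. Enclosing the box in a larger simplex would waste most of the dimension. Instead we cover the box by $\al!$ unimodular images of $\Delta$.

For a permutation $\pi$ of $[\al]$ and $\nu\in[\al]$, put $e_{\pi,\nu}=\sum_{\mu\le\nu}D^{\pi(\mu)-1}$.

\begin{lemma}\label{LemmaBox}
For every integer $0\le c<D^\al$ there are $\pi$ and $j\in\Delta$ with $c=\sum_\nu j_\nu e_{\pi,\nu}$.
\end{lemma}
\begin{proof}
Write $c=\sum_\nu c_\nu D^{\nu-1}$ with $0\le c_\nu<D$. Choose $\pi$ with $c_{\pi(1)}\ge\cdots\ge c_{\pi(\al)}$. Put $j_\nu=c_{\pi(\nu)}-c_{\pi(\nu+1)}$ for $\nu<\al$, and $j_\al=c_{\pi(\al)}$. Then $|j|=c_{\pi(1)}<D$. Also $\sum_{\nu\ge\mu}j_\nu=c_{\pi(\mu)}$ for each $\mu$, which gives the identity.
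\end{proof}

We are ready to choose the parameters.

\begin{proof}[Proof of Theorem \ref{ThmMoment}]
For bounded $h$ we can take $\Psi$ to be an isomorphism $\bF_2^{hr}\to F^h$ and $S_u=[n]$, because $h\le\kappa(h)$ once $C$ is large enough. So assume that $h$ exceeds a large absolute constant. Put
$$L=\log h,\qquad\al=\left\lceil\sqrt{L/\log L}\,\right\rceil,\qquad s=\lceil L\rceil^3.$$
Let $Q$ be the largest power of $2$ with $(sQ)^\al\le h/L^3$. Then $\log Q=(1+o(1))\sqrt{L\log L}$, so $Q$ exceeds any fixed power of $L$. In particular \eqref{EqQs} holds, $\al\ge3$, and
\begin{equation}\label{EqParam}
\frac{32s}{Q}\le L^{-2},\qquad\frac{\al^2}{s}\le L^{-2},\qquad\log|K|\le L.
\end{equation}

Let $E$ be the compositum of $F$ and $K$. Put $m=[E:K]$, $m'=[E:F]$ and $M=D^\al$. Then $m'\le\log|K|\le L$ and $m\log|K|=m'r$.

\emph{The first $M$ powers.} Take one copy of the map $\Phi$ for each permutation $\pi$. Given $u\in F$, use in copy $\pi$ the point
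$$x_\pi=(u^{e_{\pi,1}},\ldots,u^{e_{\pi,\al}})\in E^\al.$$
By Lemma \ref{LemmaBox}, for each $0\le c<M$ there is a pair $(\pi,j)$, not depending on $u$, with $u^c=x_\pi^j$. Keep only these output coordinates. We obtain a $K$-linear map
$$\Phi':K^{\al!\,\ell\,|\Omega|}\to E^M$$
and, for each $u\in F$, a set $S'_u$ consisting of at most a fraction $s^2Q^{7-\al}$ of the input coordinates, such that $(w'u^c)_{0\le c<M}\in\Phi'(K^{S'_u})$ for all $w'\in E$.

\emph{All $h$ powers.} Let $\omega_0,\ldots,\omega_{m'-1}$ be a basis of $E$ over $F$. Take $B=\lceil h/(m'M)\rceil$ copies of $\Phi'$, indexed by $0\le b<B$. Given $u,w\in F$, use in copy $b$ the multiplier
$$w'_b=\sum_{0\le i<m'}wu^{(bm'+i)M}\,\omega_i.$$
The coordinate of $w'_bu^c$ at $\omega_i$ is $wu^{(bm'+i)M+c}$. As $b$, $i$ and $c$ vary, the exponent runs over all integers in $[0,Bm'M)$. Let $\Psi$ be the direct sum of the $B$ copies, followed by expansion in the basis $(\omega_i)$ and projection to the exponents below $h$. Expanding each input coordinate in a basis of $K$ over $\bF_2$, we view $\Psi$ as a map $\bF_2^n\to F^h$. Let $S_u$ consist of the bits belonging to the $B$ copies of $S'_u$. Then $\Psi(\bF_2^{S_u})$ contains all the required vectors.

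\emph{Length.} We have $Bm'M\le h+m'M\le(1+L^{-2})h$. By \eqref{EqOmega}, Lemma \ref{LemmaProduct} and \eqref{EqParam},
\begin{align*}
n=B\cdot\al!\,|\Omega|\cdot\ell\log|K|&\le B\cdot Me^{L^{-2}}\cdot(1+L^{-2})\,m'r\\
&\le(1+L^{-2})^2e^{L^{-2}}\,hr\le(1+1/L)\,hr.
\end{align*}

\emph{Sparsity.} By maximality of $Q$ we have $h<L^3(2sQ)^\al$. Therefore
$$|S_u|\le s^2Q^{7-\al}\cdot2hr\le2L^3s^2(2s)^\al Q^7\,r.$$
Both $\al\log(2s)$ and $\log Q$ are $O(\sqrt{L\log L})$. So $|S_u|\le\kappa(h)r$ for a suitable absolute constant $C$.
\end{proof}

\section{Low-weight $B_h$-codes}
In this section we derive the results stated in the introduction.

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $F=\bF_{2^r}$ and let $\Psi$ be the map from Theorem \ref{ThmMoment}. For nonzero $u\in F$, apply that theorem at the point $u^2$ with $w=u$. We get a vector $c_u\in\bF_2^n$ of weight at most $\kappa(h)r$ with
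$$\Psi(c_u)=(u,u^3,\ldots,u^{2h-1}).$$
These $2^r-1$ vectors are distinct. If a nonempty set of at most $2h$ of them had sum zero, applying $\Psi$ would contradict Lemma \ref{LemmaBCH}.
\end{proof}

\begin{rmk}
The receiver can decode by applying $\Psi$ to the channel output and running a BCH syndrome decoder. The sum of the codewords can also be used as a deterministic sketch of a subset of a universe of size $2^r-1$. The sketch determines the subset whenever its size is at most $h$, and inserting or deleting an element flips at most $\kappa(h)r$ bits.
\end{rmk}

\begin{proof}[Proof of Corollary \ref{CoroRate}]
Pad the code of Theorem \ref{ThmMain} with zeros to length $n=\lfloor(1+1/\log h)hr\rfloor$. Then $n\ge hr$, so all relative weights are at most $\kappa(h)/h$. Letting $r\to\infty$, we get
$$S_h(\rho)\ge\frac1{1+1/\log h}\ge1-\frac1{\log h}$$
for $\rho\ge\kappa(h)/h$. For fixed $0\le\beta<1$ this applies to $\rho=h^{-\beta}$ when $h$ is large.

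By Proposition \ref{PropUpper},
$$\limsup_{h\to\infty}S_h(\lambda/h)\le H_b\left(\frac{1-e^{-2\lambda}}2\right)<1.$$
If $\beta>1$ then $(1-2h^{-\beta})^h\to1$, and the same proposition gives $S_h(h^{-\beta})\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CoroGV}]
Let $r=\lceil\log(N+1)\rceil$. Use $N$ codewords from Theorem \ref{ThmMain} as the columns of a matrix. Any $2h$ columns are independent, so its kernel has minimum distance at least $2h+1$. The column weights are at most $\kappa(h)r=N^{o(1)}$.

Put $t=\lceil N\kappa(h)(\log h)/h\rceil=N^{1-\theta+o(1)}$. Replace each row of weight $w>t$ by $\lceil w/t\rceil$ rows of weight at most $t$ whose supports partition its support. The column weights do not change, and the kernel can only shrink. The matrix has at most $N\kappa(h)r$ ones, so the number of rows grows by at most $N\kappa(h)r/t\le hr/\log h$. In total there are at most $(1+2/\log h)hr=(1+o(1))h\log N$ rows.
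\end{proof}

\begin{rmk}
Corollary \ref{CoroRate} leaves open the range in which $h\rho$ tends to infinity more slowly than $\kappa(h)$. We do not know whether $S_h(\rho)\to1$ throughout this range.
\end{rmk}

\section{Succinct polynomial evaluation}
A polynomial of degree less than $h$ over $\bF_{2^r}$ takes $hr$ bits to write down. Reading Theorem \ref{ThmMoment} in the dual direction shows that a vanishing fraction of redundancy makes its values locally accessible, however large the field is.

\begin{thm}\label{ThmEval}
Let $h\ge4$, $r\ge1$ and $F=\bF_{2^r}$. There is an $\bF_2$-linear encoding of the polynomials $f\in F[X]$ of degree less than $h$ by at most $(1+1/\log h)hr$ bits with the following property. For every $u\in F$, the value $f(u)$ is determined by at most $\kappa(h)r$ of these bits, whose positions depend only on $u$.
\end{thm}
\begin{proof}
Take $\Psi$ and $S_u$ from Theorem \ref{ThmMoment}. For $f=\sum_{0\le c<h}f_cX^c$, define a linear functional on $\bF_2^n$ by
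$$\Lambda_f(y)=\Tr_{F/\bF_2}\bigg(\sum_{0\le c<h}f_c\,\Psi(y)_c\bigg).$$
Store its values at the $n$ standard basis vectors. The bits in the positions $S_u$ determine $\Lambda_f$ on $\bF_2^{S_u}$. By Theorem \ref{ThmMoment} they determine $\Tr_{F/\bF_2}(wf(u))$ for every $w\in F$. Since the trace form is nondegenerate, they determine $f(u)$.
\end{proof}

\end{document}
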